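# Does the π²/6 Bound Need Random Matrix Theory? A Short Proof That Accumulating Data Avoids Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear model is repeatedly refit to real labels together with all the labels generated by its predecessors, how large does its error become? Gerstgrasser et al. (2024) answered this exactly. With $T$ Gaussian samples in dimension $d$, the $n$th model has excess test error $\frac{\sigma^2d}{T-d-1}\sum_{i\le n}i^{-2}$, at most $\pi^2/6$ times that of the first model. Their proof uses an induction over the whole training history, a trace computation, and a cited formula for the mean of an inverse Wishart matrix. Known running-average arguments shorten the first step but leave the other two. We prove the full theorem without any of the three. We subtract consecutive normal equations, take an inner product with one vector, and integrate by parts in one variable. No matrix is inverted in computing the test error.

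## 1 Introduction

Models trained on the output of earlier models can deteriorate from one generation to the next, an effect called *model collapse* (Shumailov et al., 2023). In linear regression the effect can be computed exactly. If each generation's synthetic labels *replace* the old labels, the test error grows linearly (Dohmatob et al., 2024). If the labels *accumulate*, it never exceeds $\pi^2/6$ times its initial value (Gerstgrasser et al., 2024). How much machinery does the second result require?

The original proof solves for the fitted parameters, expresses their error through $\operatorname{tr}(X^\top X)^{-1}$, and quotes the mean of $(X^\top X)^{-1}$. The shortest complete route we can assemble from the literature has the same plan. It finds the parameters by a running-average or martingale update (Marchi et al., 2024; Ott, 2026) and computes the same trace. It then takes the inverse matrix apart to reach a scalar Gaussian integral (see, e.g., Sellke & Yin, 2025).

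We go from the normal equations straight to that integral. Each coordinate of the error is isolated *before* anything is squared or averaged, so the inverse matrix is never formed. The tools are classical, and the contribution is the shorter argument. Appendix A credits the tools and compares the routes step by step.

## 2 One Orthogonality Relation Determines the Test Error in Linear Models

We work in the setting of Gerstgrasser et al. (2024, Section 3), with no additional assumptions.

### 2.1 Notation and Preliminaries

**Data Distribution.** Fix integers $T\ge d\ge1$, a vector $w^*\in\mathbb R^d$, and a noise level $\sigma$. The design $X\in\mathbb R^{T\times d}$ has independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma$ positive definite. The noise vectors $E_1,E_2,\ldots\sim\mathcal N(0,\sigma^2I_T)$ are independent of one another and of $X$.

When $\Sigma=I_d$, the columns of $X$ are independent standard Gaussian vectors. Each almost surely avoids the span of its predecessors, so $X$ has full column rank almost surely. Multiplying by $\Sigma^{1/2}$ gives the same conclusion in general.

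**Accumulating Synthetic Data.** Put $\hat w_0=w^*$, and for $n\ge1$ define

$$
\hat Y_n=X\hat w_{n-1}+E_n,\qquad
\hat w_n=\operatorname*{arg\,min}_{w\in\mathbb R^d}\ \sum_{i=1}^n\|\hat Y_i-Xw\|^2 .
$$

Thus $\hat Y_1$ is real and the later labels are synthetic. The minimizer is the estimator $\tilde X_n^\dagger\tilde Y_n$ of Gerstgrasser et al., where $\tilde X_n$ stacks $n$ copies of $X$ and $\tilde Y_n$ stacks the labels. Setting the gradient to zero gives the normal equations

$$
X^\top R_n=0,\qquad\text{where } R_n=\sum_{i=1}^n\hat Y_i-nX\hat w_n. \tag{1}
$$

These also hold for $n=0$, since $R_0=0$.

**Test Error.** Let $x\sim\mathcal N(0,\Sigma)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ be fresh independent draws, and let $y=x^\top w^*+\epsilon$. With $\|v\|_\Sigma^2=v^\top\Sigma v$, the test error is

$$
E_{\rm test}(\hat w)=\mathbb E\big[(x^\top\hat w-y)^2\big]-\sigma^2=\mathbb E\|\hat w-w^*\|_\Sigma^2 .
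$$

The expectation includes the design and all the training noise.

### 2.2 Exact Test Error When Data Accumulate

The following are Theorems 1 and 2 of Gerstgrasser et al. (2024). The second is their main result. Both are proved in Appendix B.

**Theorem 1.** *If $X$ has full column rank, then for every $n\ge1$,*

$$
\hat w_n=w^*+(X^\top X)^{-1}X^\top\sum_{i=1}^n\frac{E_i}{i}.
$$

**Theorem 2.** *If $\Sigma=I_d$ and $T\ge d+2$, then for every $n\ge1$,*

$$
E_{\rm test}(\hat w_n)=\frac{\sigma^2d}{T-d-1}\sum_{i=1}^n\frac1{i^2}\ \le\ \frac{\sigma^2d}{T-d-1}\cdot\frac{\pi^2}{6}.
$$

Where do the two factors come from? The model $\hat w_{i-1}$ already balances the old data, and it fits its own new labels up to the noise $E_i$. So only $E_i$ moves the fit, and it does so against the weight of $i$ batches. This gives the factor $1/i$, which becomes $1/i^2$ on squaring.

Next, the $j$th coefficient depends on the design only through the part of the $j$th column orthogonal to the other columns. That part is a standard Gaussian vector in $T-d+1$ dimensions, and its inverse squared length has mean $1/(T-d-1)$.

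## 3 Discussion

The proof has three steps. A subtraction removes the feedback between generations, an inner product removes the other $d-1$ features, and a one-variable integral finishes the computation. The integral is the case $n=d=1$ of Theorem 2, so every proof must establish it in some form. Theorem 1 is a by-product of the first step and is not needed for Theorem 2.

The first two steps are deterministic, which makes the role of each assumption easy to see. Appendix C notes that isotropic features and Gaussian noise are unnecessary, while the condition $T\ge d+2$ is necessary. As in the original theorem, the design is Gaussian and is reused in every generation.

## A Discussion of Prior and Related Work

**Prior Work on Accumulating Data.** The regression framework comes from Mobahi et al. (2020) and Dohmatob et al. (2024). Gerstgrasser et al. (2024) prove Theorem 1 by substituting the formula for every earlier iterate and collecting a double sum. (The coefficient printed there as $(n+2-i)/i$ should be $(n+1)/i$; their conclusion is unaffected.) Dey & Donoho (2024) obtain the constant $\pi^2/6$ for a broad class of models in the large-sample limit, which does not give the finite-sample identity. Kazdan et al. (2024) and Turgeman & Tirer (2026) treat the fitting of Gaussian means and covariances.

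**One-Step Updates.** The idea behind our Step 1 is known. Updating a least-squares fit as data arrive goes back at least to Plackett (1950). For model collapse, Marchi et al. (2024) use a running-average update of empirical frequencies. Ott (2026, Theorems 3.3.5 and 3.3.6) uses martingale increments to bound the test error of linear regression on cumulative data. Hardt (2026, Section 6.2) uses the observation that the current model already summarizes the old pool.

**The Factor $d/(T-d-1)$.** The case $n=1$ of Theorem 2 is classical (see Breiman & Freedman, 1983). Sellke & Yin (2025, Lemmas 2.3 and 3.5, Proposition 3.6) write out the standard short proof of the inverse Wishart mean. It uses block inversion, identifies the Schur complement with the squared length of a projection, and computes an inverse chi-squared moment. The first two steps can be replaced by the negative second moment identity (Tao & Vu, 2008), which writes $\operatorname{tr}(X^\top X)^{-1}$ as the sum of the inverse squared distances from each column to the span of the others.

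Our Step 2 is the partial regression device of Frisch & Waugh (1933) and Lovell (1963). It rests on the same geometry as those identities, but applies it directly to the normal equations.

**Comparing the Proofs.** The middle column below combines the shortest earlier arguments we know for each task.

| Task | Original proof | Earlier arguments combined | This proof |
|---|---|---|---|
| Evaluate the pooled pseudoinverse | Stacked matrix computation | Same | Not needed |
| Remove the feedback | Induction and a double sum | One-step update | Subtract normal equations |
| Average over the noise | Quadratic form in $X(X^\top X)^{-2}X^\top$, then trace identities | Same | Variance of a scalar |
| Reduce to one feature | Cited Wishart formula | Block inversion, or the negative second moment identity | One inner product |
| Integrate | Cited Wishart formula | Inverse chi-squared moment | The same integral |

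Against the original proof, the saving includes the induction and the outside citation. Against the combined route, it consists of all the steps that build the inverse Gram matrix and then take it apart.

## B Proofs of Mathematical Results

We begin with the one integral that is needed.

**Lemma 3.** *If $g\sim\mathcal N(0,I_k)$ and $k\ge3$, then $\mathbb E\|g\|^{-2}=1/(k-2)$.*

*Proof.* In polar coordinates,

$$
\mathbb E\|g\|^{-2}=\frac{\int_0^\infty\rho^{k-3}e^{-\rho^2/2}\,d\rho}{\int_0^\infty\rho^{k-2}\cdot\rho e^{-\rho^2/2}\,d\rho}. \tag{2}
$$

Integration by parts shows that the denominator is $k-2$ times the numerator. ∎

*Proof of Theorem 2.* Write $Z=\sum_{i=1}^nE_i/i$ and $s^2=\sigma^2\sum_{i=1}^n i^{-2}$.

**Step 1: Subtract.** For $i\ge1$, substituting $\hat Y_i=X\hat w_{i-1}+E_i$ gives

$$
R_i-R_{i-1}=\hat Y_i-iX\hat w_i+(i-1)X\hat w_{i-1}=E_i-iX(\hat w_i-\hat w_{i-1}).
$$

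By (1), this vector is orthogonal to the columns of $X$. Dividing by $i$ and summing over $1\le i\le n$, we find that

$$
Z-X(\hat w_n-w^*)\ \text{ is orthogonal to the columns of }X. \tag{3}
$$

**Step 2: Isolate a coordinate.** Fix $j$. Let $c$ be the $j$th column of $X$, let $V$ be the span of the other columns, and let $r$ be $c$ minus its orthogonal projection onto $V$. Then $r$ lies in the column space of $X$, and $r\ne0$ by full rank. Moreover, $r\perp V$ and $\langle r,c\rangle=\|r\|^2$. Taking the inner product of the vector in (3) with $r$ therefore gives

$$
(\hat w_n-w^*)_j=\frac{\langle r,Z\rangle}{\|r\|^2}. \tag{4}
$$

**Step 3: Average.** The vector $Z$ is independent of $X$, with mean zero and covariance $s^2I_T$. Hence $\mathbb E[\langle r,Z\rangle^2\mid X]=s^2\|r\|^2$.

Given the other columns, $r$ is the projection of $c\sim\mathcal N(0,I_T)$ onto the fixed subspace $V^\perp$. It is thus a standard Gaussian vector in a space of dimension $k=T-d+1\ge3$. By (4) and Lemma 3,

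$$
\mathbb E\big[(\hat w_n-w^*)_j^2\big]=s^2\,\mathbb E\|r\|^{-2}=\frac{s^2}{T-d-1}.
$$

Summing over $j=1,\ldots,d$ proves the equality. The inequality follows from $\sum_{i\ge1}i^{-2}=\pi^2/6$. ∎

*Proof of Theorem 1.* Step 1 holds for any $X$ of full column rank, and (3) says that $X^\top X(\hat w_n-w^*)=X^\top Z$. ∎

## C Additional Consequences of the Proof

None of the following is used above.

**General Covariance.** Theorem 2 holds for every positive definite $\Sigma$. The vectors $\Sigma^{1/2}\hat w_n$ are the iterates for the isotropic design $X\Sigma^{-1/2}$ and the true parameter $\Sigma^{1/2}w^*$. Their Euclidean error is $\|\hat w_n-w^*\|_\Sigma$.

**Non-Gaussian Noise.** Step 3 uses the noise only through $\mathbb E[ZZ^\top\mid X]=s^2I_T$. It therefore suffices that, given $X$, all entries of $E_1,\ldots,E_n$ are centered and pairwise uncorrelated, with variance $\sigma^2$.

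**The Sample Size Threshold.** If $T\in\{d,d+1\}$, then $k\in\{1,2\}$ and the numerator of (2) diverges at zero. For $\sigma>0$, the test error is then infinite for every $n\ge1$.

**Replacing Data.** If $\hat w_i$ is fit to $\hat Y_i$ alone, its normal equations say that $E_i-X(\hat w_i-\hat w_{i-1})$ is orthogonal to the columns of $X$. Summing gives (3) with $Z=\sum_{i\le n}E_i$. Steps 2 and 3, with $s^2=n\sigma^2$, then recover the linear growth $n\sigma^2d/(T-d-1)$ found by Dohmatob et al. (2024).
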